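# Communities out of Triangles: The Approximation Threshold Is Three

Claude

*Autonomous unpublished manuscript*

## Abstract

The Weighted Community Clustering ($WCC$) metric of Prat-Pérez, Dominguez-Sal, Brunat and Larriba-Pey scores a partition of a social network by the layout of its triangles. It has been maximized by heuristics with no guarantee on the result. We determine how well it can be maximized on clustered graphs, a class that allows arbitrary degrees and contains all bounded degree graphs. A deterministic polynomial time algorithm obtains one third of the optimum, and obtaining any larger constant fraction across the class is NP-hard. If communities may overlap, the problem has an efficient approximation scheme. Overlap raises the optimum of any graph by a factor of at most three, and this is tight. Finally, the restriction to clustered graphs is needed: under the Small-Set Expansion Hypothesis, an optimum near 1 cannot be distinguished from an optimum near 0 in general graphs.

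## 1. Introduction

A community metric turns the search for groups in a network into an optimization problem. The metric is useful if its good solutions look like communities and if good solutions can be found.

Prat-Pérez et al. [1] addressed the first requirement. Their metric, $WCC$, rewards a vertex for keeping its triangles inside its community, and penalizes it for members with which it shares no triangle. They defined community detection as the search for a partition of maximum $WCC$, and pointed to two continuations: efficient algorithms for the metric, and overlapping communities. Both have been pursued experimentally. To our knowledge, no approximation guarantee or hardness of approximation result has been proved for either.

Our main contribution is the exact approximation threshold on graphs that are rich in triangles, for which the metric was designed. We give a 3-approximation and prove that the constant 3 cannot be lowered unless P = NP.

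The second contribution explains the constant. If each vertex may divide its membership among several communities, then $WCC$ can be maximized on these graphs to any accuracy. We convert any such solution of value $w$ into a partition of value at least $w/(3-2w)$. The whole factor of three is therefore the price of making the communities disjoint.

Lastly, we show that without a clustering assumption no constant factor is possible, assuming the Small-Set Expansion Hypothesis.

Section 2 discusses earlier work. Section 3 defines the problem and states the theorems. Section 4 compares them with what is known for modularity, and Section 5 concludes. The proofs are in Appendices A–D.

## 2. Related Work

Two lines of work build communities from triangles. The first optimizes $WCC$ by local search, in parallel [2] or distributed [3] form, or adapts it to overlapping communities [4, 5]. These methods are evaluated empirically.

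The second proves decomposition theorems. Gupta, Roughgarden and Seshadhri [6] showed that a graph of transitivity $c$ has disjoint dense clusters holding an $\Omega(c^4)$ fraction of its triangles. Spectral and overlapping versions appear in [7, 8]. The guarantee of [6] deteriorates as $c$ decreases and is not measured against the best clustering of the given graph. Our ratio is measured against the optimum and does not depend on $c$.

We use several known ideas.

- The rounding is a deterministic form of the method of Kleinberg and Tardos [9]. Abraham et al. [10] showed that this method loses a factor $r$ on hyperedges of size $r$, in auctions with an explicit list of bidders. Here the candidate communities are not given, and finding them is the main algorithmic task.
- Linear programs with one variable per cluster are used in correlation clustering [11]. The closest technique to our scheme is that of García-Soriano and Schohn [12], who treat that program by combining localization with the weak regularity lemma [13].
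- The NP-hardness proof starts from Feige's construction for set cover [15], with the coverage profile used by Feige, Lovász and Tetali [16]. Lemma 4 is a version of their result. We prove it in the exactly regular form that we need.

## 3. Maximizing Weighted Community Clustering

### 3.1 Problem Formalization

Let $G=(V,E)$ have $n$ vertices. Let $N(x)$ be the set of vertices that share a triangle with $x$, and let $d(x)=|N(x)|$. Let $t(x,S)$ count the triangles $xyz$ with $y,z\in S$, and put $t(x)=t(x,V)$. For $x\in S$ with $t(x)>0$, the definition in [1] reads

$$WCC(x,S)=\frac{t(x,S)}{t(x)}\,g(x,S),\qquad g(x,S)=\frac{d(x)}{|S\cup N(x)|-1}.$$

If $t(x)=0$, then $WCC(x,S)=0$. Summing over $S$, with $\Delta$ ranging over triangles, we define

$$W(S)=\sum_{x\in S}WCC(x,S)=\sum_{\Delta\subseteq S}\ \sum_{x\in\Delta}\frac{g(x,S)}{t(x)}.\tag{1}$$

We will often use that

$$g(x,S)\le g(x,T)\le 1\qquad\text{for }x\in T\subseteq S.\tag{2}$$

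A partition $\mathcal P$ has value $WCC(\mathcal P)=\frac1n\sum_{S\in\mathcal P}W(S)$, and $\mathrm{opt}(G)$ is the largest such value. Edges that lie in no triangle affect none of these quantities, so we delete them.

To allow overlap, we give each vertex one unit of membership. A *cover* is a family of weights $z_S\ge0$ with $\sum_{S\ni x}z_S\le1$ for every $x$. It is represented by the list of its sets of positive weight. Its value is

$$WCC(z)=\frac1n\sum_S z_S\,W(S),$$

and $\mathrm{ov}(G)$ is the largest value of a cover. Partitions are covers, so $\mathrm{opt}(G)\le\mathrm{ov}(G)\le1$.

### 3.2 Clustered Graphs

Let $0<c<1$. A vertex $x$ is *$c$-weak* if $0<t(x)<c\binom{d(x)}2$. Such a vertex has a positive local clustering coefficient smaller than $c$. We write $b_c(G)$ for the fraction of vertices that are $c$-weak.

A graph is *$c$-clustered* if every edge $xy$ that lies in a triangle lies in at least $c\max\{d(x),d(y)\}$ triangles. Then $t(x)\ge c\,d(x)^2/2$ for all $x$, so $b_c(G)=0$. The everywhere $c$-triangle-dense graphs of [6] are $(c/2)$-clustered. Every graph of maximum degree $k$ is $(1/k)$-clustered.

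### 3.3 Properties

In running times, $F$ denotes a function of the indicated parameters alone, and the exponent of $n$ is an absolute constant. Put

$$h(w)=\frac{w}{3-2w}.$$

**Property 1: Bounded Price of Disjointness.** A triangle is lost when a rival community takes any one of its three vertices. By (2), the second factor of the metric does not suffer when a community shrinks. As a consequence, ***overlap can at most triple the optimum.***

**Theorem 1.** *Given any graph and any cover $z$, one can compute in deterministic polynomial time a partition $\mathcal P$ with $WCC(\mathcal P)\ge h(WCC(z))$. In particular, $\mathrm{ov}(G)\le3\,\mathrm{opt}(G)$.*

**Property 2: Tractability of Overlap.** There are exponentially many candidate communities, of all sizes. We show that they can be cut into pieces that lie in regions of comparable size, and that each region needs only a bounded number of community types. Hence ***the best cover can be approached as closely as desired, apart from the contribution of weak vertices.***

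**Theorem 2.** *For all $c,\varepsilon\in(0,1)$ there is a deterministic algorithm that, given any graph $G$, computes in time $F(c,\varepsilon)\,n^{O(1)}$ a cover $z$ with*
$$WCC(z)\ge \mathrm{ov}(G)-b_c(G)-\varepsilon .$$

Since $h$ is increasing, the two theorems give a guarantee for every graph.

**Corollary 1.** *In time $F(c,\varepsilon)\,n^{O(1)}$ one can compute a partition of value at least $h(\mathrm{opt}(G)-b_c(G)-\varepsilon)$.*

For instance, if there are no weak vertices and the optimum is $1-\delta$, the partition has value at least $1-3\delta-3\varepsilon$.

**Property 3: Exact Threshold.** Our main result is that ***three is the best ratio attainable across clustered graphs.***

**Theorem 3.**

*(i) For every $c\in(0,1)$ there is a deterministic algorithm that, given a $c$-clustered graph, computes in time $F(c)\,n^{O(1)}$ a partition of value at least $\mathrm{ov}(G)/3\ge\mathrm{opt}(G)/3$.*

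*(ii) For every $\varepsilon>0$ there are constants $k$ and $w>0$ such that, on graphs of maximum degree at most $k$, it is NP-hard to distinguish $\mathrm{opt}(G)\ge w$ from $\mathrm{opt}(G)\le(\frac13+\varepsilon)w$.*

*(iii) For every $\varepsilon>0$ there is a graph with $\mathrm{ov}(G)>(3-\varepsilon)\,\mathrm{opt}(G)$.*

The graphs in (ii) are $(1/k)$-clustered. Thus, unless P = NP, three is the least ratio achievable in polynomial time for every fixed $c$. The same holds with a degree bound in place of $c$.

**Property 4: Necessity of Clustering.** The Small-Set Expansion Hypothesis (see [20]) states that for every $\eta>0$ there is a $\delta>0$ for which the following is NP-hard: decide whether some vertex set of relative volume $\delta$ has edge expansion at most $\eta$, or all such sets have expansion at least $1-\eta$. Under this hypothesis, ***the term $b_c(G)$ cannot be removed.***

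**Theorem 4.** *Assume the Small-Set Expansion Hypothesis. For every $\varepsilon\in(0,\frac12)$ it is NP-hard to distinguish graphs with $\mathrm{opt}(G)\ge1-\varepsilon$ from graphs with $\mathrm{ov}(G)\le\varepsilon$.*

### 3.4 Examples

Take a ring of five triangles in which consecutive triangles share one vertex. A single triangle has $W=2$, two consecutive triangles have $W=8/3$, and longer chains have $W\le10/3$. The best partition uses a single triangle and a pair, and has value $7/15$. Giving weight $1/2$ to each of the five triangles yields a cover of value $1/2$.

The graphs in Theorem 3(ii)–(iii) magnify this effect. Each vertex belongs to $D$ large cliques, any two of which barely overlap. Dividing its membership equally gives a cover of value about $1/D$. A partition matches this value if some of the cliques tile the vertex set. If the cliques collide as random sets do, a partition reaches only about $1/(3D)$.

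## 4. Comparison with Other Metrics

Modularity is NP-hard to approximate within any positive factor [21]. The hard case is deciding whether the optimum is positive, so that result does not exclude a small additive error. The hardness in Theorems 3 and 4 does, because the gaps there are additive constants.

On dense graphs, modularity can be approximated to any constant additive error by the regularity method [22]. Theorem 2 needs no global density, because $WCC$ confines each useful community to a size comparable with the degrees of the vertices that score in it.

## 5. Conclusions and Future Work

On clustered graphs, the overlapping form of the problem posed in [1] has an approximation scheme, and the disjoint form has threshold exactly three.

Two questions remain. First, for graphs with optimum $w$ and no weak vertices, our ratio approaches $3-2w$. We have shown this to be optimal only as $w\to0$. Second, our function $F$ is far too large for practical use. A scalable algorithm with the same guarantee only needs to produce a good cover, since the rounding of Theorem 1 is a simple greedy procedure.

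## Appendix A. Proof of Theorem 1

For a triangle $\Delta$ and $x\in\Delta$, define

$$m(\Delta)=\sum_{S\cap\Delta\ne\emptyset}z_S,\qquad v(x,\Delta)=\sum_{S\supseteq\Delta}z_S\,g(x,S),\qquad \phi(\Delta)=\sum_{x\in\Delta}\frac{h(v(x,\Delta))}{t(x)}.$$

Since $g\le1$, we have $v(x,\Delta)\le 1$ and $m(\Delta)+2v(x,\Delta)\le\sum_Sz_S|S\cap\Delta|\le3$. Hence $m(\Delta)\,h(v(x,\Delta))\le v(x,\Delta)$. By (1) and (2), every $U\subseteq V$ satisfies

$$\sum_Sz_SW(S\cap U)\ \ge\sum_{\Delta\subseteq U}\sum_{x\in\Delta}\frac{v(x,\Delta)}{t(x)}\ \ge\sum_{\Delta\subseteq U}m(\Delta)\phi(\Delta)=\sum_Sz_S\sum_{\substack{\Delta\subseteq U\\ \Delta\cap S\neq\emptyset}}\phi(\Delta).$$

Sets disjoint from $U$ contribute zero to both ends. So if some set of positive weight meets $U$, then one such set satisfies

$$W(S\cap U)\ge\sum_{\Delta\subseteq U,\ \Delta\cap S\ne\emptyset}\phi(\Delta).$$

Start with $U=V$. Repeatedly find such an $S$, output $S\cap U$ as a community, and remove it from $U$. When no set of positive weight meets $U$, output the remaining vertices as singletons.

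Triangles inside the final $U$ have $\phi=0$. Every other triangle is counted in exactly one step. Therefore

$$WCC(\mathcal P)\ge\frac1n\sum_{x:\,t(x)>0}\frac1{t(x)}\sum_{\Delta\ni x}h(v(x,\Delta)).$$

The same expression without $h$ equals $WCC(z)$, and its coefficients sum to at most 1. As $h$ is convex on $[0,1]$ and $h(0)=0$, Jensen's inequality gives $WCC(\mathcal P)\ge h(WCC(z))\ge WCC(z)/3$. ∎

## Appendix B. Proof of Theorem 2

Fix a positive rational $\beta\le\min\{c,\varepsilon/15\}$, and put

$$\Lambda=12/\beta^3,\qquad M=2\Lambda/\beta^3,\qquad\theta=\beta/\Lambda,\qquad\zeta=\beta\theta .$$

In this appendix, *bounded* means bounded by a function of $\beta$. Let $V_0$ be the set of $c$-weak vertices.

### B.1 Scales

Sets with fewer than three vertices have $W=0$ and are ignored. The *scale* of any other set $S$ is the power of two $s$ with $s/2<|S|\le s$. For each scale, define

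$$L_s=\{x\notin V_0:\ \beta s\le d(x)\le s/\beta\},\qquad W_s(S)=\sum_{x\in S\cap L_s}WCC(x,S).$$

A vertex $x\notin V_0$ with $t(x)>0$ has $t(x)\ge c\,d(x)^2/4$. Suppose that it belongs to a set $S$ of scale $s$, but not to $L_s$.

- If $d(x)<\beta s$, then $WCC(x,S)\le d(x)/(|S|-1)\le2\beta$.
- If $d(x)>s/\beta$, then $WCC(x,S)\le (s^2/2)/t(x)\le2\beta^2/c\le2\beta$.

Hence every set $S$ of scale $s$ satisfies

$$W_s(S)\ge W(S)-|S\cap V_0|-2\beta|S|.\tag{3}$$

For $x\in L_s$ we have $t(x)\ge\beta^3s^2/4$. When $W_s$ is expanded as in (1), each triangle therefore contributes at most $\Lambda/s^2$. By (2), for disjoint $T_1,T_2,\ldots\subseteq S$,

$$\sum_iW_s(T_i)\ge W_s(S)-\frac\Lambda{s^2}\,\#\{\Delta\subseteq S:\ \Delta\text{ meets }L_s\text{ and lies in no }T_i\}.\tag{4}$$

In particular, deleting one vertex from a set of size at most $s$ lowers $W_s$ by at most $\Lambda$.

### B.2 Regions

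Let $H_s$ be the set of vertices with more than $Ms$ neighbors in $L_s$, and let $H=\bigcup_sH_s$. Counting edges gives $|H_s|\le|L_s|/(\beta M)$. A vertex belongs to $L_s$ for at most $2\log_2(1/\beta)+1\le2/\beta$ scales. Thus

$$\Lambda|H|\le\frac{2\Lambda n}{\beta^2M}=\beta n.\tag{5}$$

Let $G_s$ consist of the edges that have at least one end in $L_s$ and no end in $H$. Its maximum degree is at most $Ms$.

For a vertex $v$, let $R_0$ be its neighborhood in $G_s$. Obtain $R_{i+1}$ from $R_i$ by adding every vertex with at least $\theta^2s$ $G_s$-neighbors in $R_i$. Then $|R_{i+1}|\le(1+M/\theta^2)|R_i|$. The *region* $R(s,v)$ is $R_I$, where $I=\lceil\theta^{-2}\rceil$. There are $O(n\log n)$ regions, and $|R(s,v)|\le Cs$ for a bounded $C$.

**Lemma 1.** *Every set $S$ of scale $s$ has at most $1/\theta$ disjoint subsets $T_i$, each contained in some region $R(s,v)$, such that*
$$\sum_iW_s(T_i)\ge W_s(S)-\Lambda|S\cap H|-3\beta s.$$

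*Proof.* Start with $U=S\setminus H$. While $G_s[U]$ has a vertex $v$ of degree at least $\theta s$, run the growth process from $v$ inside $G_s[U]$. This gives sets $A_0\subseteq A_1\subseteq\cdots$, and $A_i\subseteq R_i$ by induction. Since $|U|\le s$, some $i\le I$ has $|A_{i+1}\setminus A_i|\le\theta^2s$. Output $A_i$ as a piece and remove it from $U$.

This step cuts at most $\theta^2s^2$ edges of $G_s$ that go to $A_{i+1}\setminus A_i$, and at most $\theta^2s^2$ that go to $U\setminus A_{i+1}$. Each piece has at least $\theta s$ vertices, so there are at most $1/\theta$ steps. The final $U$ spans at most $\theta s^2$ edges of $G_s$. In total, at most $3\theta s^2$ edges of $G_s[S\setminus H]$ are not inside a piece.

Consider a triangle in $S\setminus H$ with a vertex $x\in L_s$. Its two edges at $x$ belong to $G_s$. If both are inside pieces, then the triangle lies in the piece containing $x$. Each edge is in at most $s$ triangles of $S$, so the count in (4) is at most $3\theta s^3+|S\cap H|s^2$. The lemma follows from $\Lambda\theta=\beta$. ∎

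**Lemma 2.** *In time $F(\beta)\,n^{O(1)}$, a region $R=R(s,v)$ can be split into a bounded number of classes with the following property. If $T,T'\subseteq R$ have size at most $s$ and meet each class in equally many vertices, then $|W_s(T)-W_s(T')|\le\zeta s$.*

*Proof.* Let $A$ be the adjacency matrix of $G[R]$. We use the algorithmic weak regularity lemma [13, 14]. Given $\gamma'>0$, it finds deterministically, in time $F(\gamma')|R|^{O(1)}$, a partition of $R$ into at most $q(\gamma')$ classes. The matrix $\hat A$ obtained by averaging $A$ over each pair of classes satisfies

$$\Big|\sum_{x,y\in R}(A-\hat A)_{xy}\,a_xb_y\Big|\le\gamma'|R|^2\qquad\text{for all }a,b\in[0,1]^R.\tag{6}$$

Take $\gamma'=\gamma/C^2$, with $\gamma$ to be chosen, so that the right side is at most $\gamma s^2$. Refine the classes by membership in $L_s$. Within $L_s$, refine them further by the values $\lfloor d(x)/(\gamma s)\rfloor$ and $\lfloor t(x)/(\gamma s^2)\rfloor$. Since $d(x)\le s/\beta$ and $t(x)\le s^2/\beta^2$ on $L_s$, the number of classes is at most a function of $\beta$ and $\gamma$. The matrix $\hat A$ remains constant on pairs of classes.

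For $x\in T\cap L_s$ we have

$$WCC(x,T)=\tau_x\cdot\Psi\Big(\frac{d(x)}s,\frac{t(x)}{s^2},\nu_x\Big),$$

where

$$\tau_x=\frac1{2s^2}\sum_{y,z\in T}A_{xy}A_{yz}A_{zx},\qquad\nu_x=\frac{|T|-1-\sum_{y\in T}A_{xy}}s,\qquad\Psi(a,b,\nu)=\frac a{b\,(a+\max\{\nu,0\})}.$$

Here $0\le\tau_x\le1$. On the domain $\beta\le a\le1/\beta$, $b\ge\beta^3/4$, the function $\Psi$ is nonnegative and bounded, and has a bounded Lipschitz constant. We modify the sum $W_s(T)$ in two steps.

First, inside $\Psi$, replace $d(x)$ and $t(x)$ by their values at a fixed representative of the class of $x$, and replace $A$ by $\hat A$ in $\nu_x$. Applying (6) separately to the positive and the negative row sums gives $\sum_{x\in T}|\sum_{y\in T}(A-\hat A)_{xy}|\le2\gamma s^2$. So the sum changes by $O_\beta(\gamma s)$.

Second, replace the three factors $A$ in $\tau_x$ by $\hat A$, one at a time. Fix the vertex that does not occur in the factor being replaced. The remaining coefficient is a product of bounded nonnegative functions of the other two vertices, so (6) applies. Each replacement changes the sum by $O_\beta(s\cdot\gamma s^2/s^2)=O_\beta(\gamma s)$.

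The resulting expression depends only on how many vertices $T$ has in each class. Choose $\gamma=\gamma(\beta)$ so that the total change is at most $\zeta s/2$. ∎

### B.3 The linear program

Consider a nonempty region of scale $s$ with classes $P_1,\ldots,P_q$, and put $\ell=\lceil\zeta s/(\Lambda q)\rceil$. A *template* $\sigma$ consists of this region and scale together with nonnegative multiples $a_i\le|P_i|$ of $\ell$ whose sum is at most $s$. Its *instances* are the subsets of the region with exactly $a_i$ vertices in each $P_i$. A region has at most $(1+\Lambda q/\zeta)^q$ templates, which is a bounded number.

Choose one instance $T_\sigma$ of each template and set $f_\sigma=W_s(T_\sigma)-\zeta s$. By Lemma 2, every instance $T$ satisfies

$$W_s(T)-2\zeta s\le f_\sigma\le W(T).\tag{7}$$

The program has a variable $y_\sigma\ge 0$ for each template, and a variable $y_{\sigma,x}$ for each vertex $x$ of its region. It maximizes $\sum_\sigma f_\sigma y_\sigma$ subject to

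$$0\le y_{\sigma,x}\le y_\sigma,\qquad\sum_{x\in P_i}y_{\sigma,x}=a_iy_\sigma,\qquad\sum_\sigma y_{\sigma,x}\le1.$$

It can be built and solved in time $F(\beta)\,n^{O(1)}$.

*The optimum of the program is large.* Let $z^*$ be an optimal cover, and split each of its sets $S$ by Lemma 1. Each piece becomes an instance of a template after deleting at most $q(\ell-1)\le\zeta s/\Lambda$ vertices. By (4), this lowers its $W_s$ by at most $\zeta s$. Passing from $W_s$ to $f_\sigma$ costs at most $2\zeta s$ more, by (7). Over at most $1/\theta$ pieces, these losses total at most $3\beta s$. By (3), Lemma 1 and $s<2|S|$, the values $f_\sigma$ of the pieces of $S$ sum to at least

$$W(S)-|S\cap V_0|-\Lambda|S\cap H|-14\beta|S|.$$

For each such piece $T$, with template $\sigma$, add $z^*_S$ to $y_\sigma$ and to $y_{\sigma,x}$ for all $x\in T$. The pieces of $S$ are disjoint, so this solution is feasible. By the cover constraints and (5), its value is at least $n\,\mathrm{ov}(G)-|V_0|-15\beta n$.

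*Every solution gives a cover.* Let $y_\sigma>0$. Place half-open intervals of lengths $y_{\sigma,x}/y_\sigma\le1$ consecutively on the real line, class by class. For $u$ uniform in $[0,1)$, select the vertices whose intervals meet $u+\mathbb Z$.

Class $P_i$ occupies an interval of integer length $a_i$, so the selected set is always an instance of $\sigma$. Vertex $x$ is selected with probability $y_{\sigma,x}/y_\sigma$. There are at most $n+1$ outcomes, and they can be listed. Give each outcome weight $y_\sigma$ times its probability.

Doing this for all templates produces a cover $z$. By (7), $n\,WCC(z)\ge\sum_\sigma f_\sigma y_\sigma$. Since $15\beta\le\varepsilon$, the theorem follows. ∎

## Appendix C. Proof of Theorem 3

### C.1 The algorithm

**Lemma 3.** *There is a $w_0=w_0(c)\in(0,1]$ such that $\mathrm{ov}(G)\ge w_0$ for every $c$-clustered graph in which each vertex lies in a triangle.*

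*Proof.* Adjacent vertices satisfy $d(y)\ge c\,d(x)$. Fix $v$, and write $d=d(v)$ and $k_z=|N(z)\cap N(v)|$. Then $\sum_zk_z\le d^2/c$. Define

$$S_v=N(v)\cup\{z:\ k_z\ge c^4d/2\},$$

so that $|S_v|=O_c(d)$.

There are at least $d\cdot cd\cdot c^2d$ ordered triangles $(x,y,z)$ with $x,y\in N(v)$. Those with $z\notin S_v$ number at most $\sum_{z\notin S_v}k_z^2\le c^3d^3/2$. Thus $\sum_{x\in N(v)}t(x,S_v)\ge c^3d^3/4$. Each $x\in N(v)$ has $t(x)\le d^2/c^2$ and $g(x,S_v)=\Omega_c(1)$. Hence $W(S_v)=\Omega_c(d(v))$.

Give each $S_v$ weight $1/d(v)$. The weighted sum of the values $W(S_v)$ is $\Omega_c(n)$. If $u\in S_v$, then $d(v)\ge c^2d(u)$, and $v$ is either adjacent to $u$ or has at least $c^6d(u)/2$ common neighbors with it. At most $d(u)^2/c$ walks of length two start at $u$, so there are $O_c(d(u))$ such vertices $v$. The total weight on $u$ is therefore $O_c(1)$. Dividing all weights by this bound gives the required cover. ∎

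*Proof of (i).* By (2), removing a vertex that lies in no triangle from a set does not lower $W$. We make all such vertices singletons and work on the rest of the graph, which rescales our value and the optimum by the same factor.

Now $w=\mathrm{ov}(G)\ge w_0$ and $b_c(G)=0$. Apply Theorem 2 with $\varepsilon=w_0^2/6$, and then Theorem 1. Since $h(a)\ge a/3+2a^2/9$ and $w-\varepsilon\ge w_0/2$, the partition has value at least

$$h(w-\varepsilon)\ge\frac w3-\frac{w_0^2}{18}+\frac{w_0^2}{18}=\frac w3.\qquad∎$$

### C.2 Set systems

A *$(D,K)$-system* is an indexed family of $K$-element subsets of a set $X$, called members, such that each point lies in exactly $D$ members. Write $m=|X|/K$. The system is *tileable* if some $m$ members partition $X$. It is *$\eta$-scattered* if, for every $j$, any $j$ members cover at most $(1-e^{-j/m}+\eta)|X|$ points.

We use the following form of Label Cover. It follows from [17, Proposition 15] and parallel repetition [18], as set out in [19, Section 2]. For every $\delta>0$ there is an $\ell\ge1$ for which the following problem is NP-hard. The input consists of:

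- a bipartite graph with sides $A$ and $B$, whose degrees are $2^\ell$ and $5^\ell$ respectively;
- label sets $\Sigma_A$ and $\Sigma_B$, of sizes $6^\ell$ and $3^\ell$;
- for each edge $e$, a map $\pi_e:\Sigma_A\to\Sigma_B$ that is exactly $2^\ell$-to-one.

A labeling satisfies $e=(a,b)$ if $\pi_e$ sends the label of $a$ to the label of $b$. One must distinguish instances where some labeling satisfies all edges from instances where none satisfies more than a $\delta$ fraction.

**Lemma 4** (after [15, 16]). *For every $\eta\in(0,1)$ there are $D\ge2$ and $K$ such that it is NP-hard to distinguish tileable from $\eta$-scattered $(D,K)$-systems.*

*Proof.* Choose $J$ with $e^{-J}\le\eta$. Choose $k\ge2$ such that $(1-1/k)^{\lambda k}\ge e^{-\lambda}-\eta/3$ for all $0\le\lambda\le J$. Put $r=\lceil3Jk/\eta\rceil$ and $\delta=\eta/(3k^2r^2)$.

The points are the tuples $(b,e_1,\ldots,e_k,\xi)$. Here $b\in B$, the $e_i=(a_i,b)$ are edges at $b$, not necessarily distinct, and $\xi:\Sigma_B\to[k]$. For $i\in[k]$, $a\in A$ and $\sigma\in\Sigma_A$, the member $S(i,a,\sigma)$ consists of the points with $a_i=a$ and $\xi(\pi_{e_i}(\sigma))=i$.

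Every member has size $K=2^\ell5^{\ell(k-1)}k^{3^\ell-1}$, and $m=k|A|$. Every point lies in $D=\sum_i2^\ell|\xi^{-1}(i)|=6^\ell$ members.

If a labeling $\sigma(\cdot)$ satisfies all edges, then the members $S(i,a,\sigma(a))$ tile $X$. Indeed, a point lies in the one with $i=\xi(\sigma(b))$ and $a=a_i$, and in no other.

Now suppose that no labeling satisfies more than a $\delta$ fraction of the edges, and choose $\lambda m$ members. We may assume $\lambda\le J$, since otherwise the required bound is trivial. Let $\mathcal L_i(a)$ be the set of labels $\sigma$ for which $S(i,a,\sigma)$ is chosen. For a uniformly random point, each $a_i$ is uniform in $A$. So $Q=\sum_i|\mathcal L_i(a_i)|$ has mean $\lambda k$, and $\Pr[Q>r]\le\eta/3$.

Fix $i\neq j$. Let $p_{ij}$ be the probability that $Q\le r$ and that the projected lists $\pi_{e_i}(\mathcal L_i(a_i))$ and $\pi_{e_j}(\mathcal L_j(a_j))$ intersect. Label each $a$ by a random element of $\mathcal L_i(a)$. Label each $b$ by choosing a random edge $e=(a',b)$ and applying $\pi_e$ to a random element of $\mathcal L_j(a')$. Use arbitrary labels where lists are empty. This labeling satisfies an expected fraction at least $p_{ij}/r^2$ of the edges, so $p_{ij}\le r^2\delta$.

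Thus the $k$ projected lists are pairwise disjoint, except with probability at most $2\eta/3$. When they are disjoint, a random $\xi$ leaves the point uncovered with probability at least $(1-1/k)^Q$. By convexity, the uncovered fraction is at least

$$(1-1/k)^{\lambda k}-2\eta/3\ge e^{-\lambda}-\eta.\qquad∎$$

The members above have large intersections, which a community could exploit by taking several of them together. The next lemma makes the intersections small without changing $D$.

**Lemma 5.** *Let $D\ge2$ and $p$ be fixed positive integers. A $(D,K_0)$-system can be transformed in polynomial time into a $(D,K)$-system, with $K=K_0p^{D-1}$, in which any two members share at most $K/p$ points. The transformation preserves being tileable and being $\eta$-scattered.*

*Proof.* The new points are the pairs $(x,u)$, where $u$ assigns a number in $[p]$ to each of the $D$ members containing $x$. The new members are

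$$(S,i)=\{(x,u):\ x\in S,\ u(S)=i\},\qquad i\in[p].$$

Each has $K_0p^{D-1}$ points, two of them share at most $K_0p^{D-2}$ points, and $m$ becomes $pm$. A tiling is preserved by taking all $p$ copies of each of its members.

Choose $j$ new members, and let $q_S$ be the fraction of the copies of $S$ that are chosen. The fraction of the points $(x,\cdot)$ that they cover is $1-\prod_{S\ni x}(1-q_S)$. This is the probability that $x$ is covered by a random family that contains each old member $S$ independently with probability $q_S$. That family has expected size $j/p$. If the old system is $\eta$-scattered, concavity bounds the covered fraction by $1-e^{-j/(pm)}+\eta$. ∎

**Lemma 6.** *In an $\eta$-scattered $(D,K)$-system, let $Y_S\subseteq S$ be pairwise disjoint sets, one for each member $S$. Then $\sum_S|Y_S|^3\le(\frac13+3\eta)K^2|X|$.*

*Proof.* Put $a_S=|Y_S|/K\in[0,1]$. For $u\in(0,1)$, let $\lambda m$ be the number of members with $a_S>u$. Their sets $Y_S$ are disjoint and lie in their union, so

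$$\sum_S(a_S-u)_+\le m\,(1-e^{-\lambda}+\eta-u\lambda)\le m\,(1-u+u\ln u+\eta).$$

The last step maximizes over $\lambda$, and the maximum is at $e^{-\lambda}=u$. Since $a^3=\int_0^16u\,(a-u)_+\,du$ for $a\in[0,1]$,

$$\sum_Sa_S^3\le m\int_0^16u\,(1-u+u\ln u+\eta)\,du=m\Big(\frac13+3\eta\Big).$$

Multiplying by $K^3$ gives the claim. ∎

### C.3 The reduction

*Proof of (ii) and (iii).* Fix $\eta\in(0,1)$, take a system from Lemma 4, and apply Lemma 5. Let $G$ be the graph on the points in which every member is made a clique. Its degrees are at most $DK$. Below, $o(1)$ refers to $p\to\infty$ with $\eta$ and $D$ fixed, uniformly over instances. Note that $K\to\infty$.

Call a triangle *stray* if it lies in no member. In a stray triangle $xyz$, the vertex $z$ lies in $S\cap S'$ for distinct members $S\ni x$ and $S'\ni y$. So $x$ is in at most $DK\cdot D^2\cdot K/p=o(K^2)$ stray triangles. Each of the $D$ members containing $x$ supplies $\binom{K-1}2$ triangles at $x$, and two members have at most $(K/p)^2$ of these in common. Therefore

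$$t(x)=(1+o(1))\,DK^2/2.\tag{8}$$

If $S$ is a member and $x\in S$, then $g(x,S)=1$, so $WCC(x,S)=(1-o(1))/D$. A tileable system thus gives $\mathrm{opt}(G)\ge(1-o(1))/D$. For every system, giving weight $1/D$ to all members shows that

$$\mathrm{ov}(G)\ge(1-o(1))/D.\tag{9}$$

Now let the system be $\eta$-scattered, and let $\mathcal P$ be any partition. Call $T\in\mathcal P$ *large* if $|T|>1+D^2K/\eta$, and *small* otherwise. A vertex of a large community has $WCC(x,T)\le DK/(|T|-1)\le\eta/D$.

For a small community, the bound on stray triangles gives

$$\sum_{x\in T}t(x,T)\le\frac12\sum_S|S\cap T|^3+o(K^2)\,|T|.\tag{10}$$

Call a member $S$ *heavy for $T$* if $|S\cap T|\ge\eta K/D$. Since $\sum_S|S\cap T|=D|T|$, the members that are not heavy contribute at most $\eta K^2|T|$ to $\sum_S|S\cap T|^3$. For the same reason, at most $2D^4/\eta^2$ members are heavy, a bound independent of $p$.

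For heavy $S$, let $Y_{S,T}$ be the set of points of $S\cap T$ that lie in no other member heavy for $T$. Then

$$|Y_{S,T}|\ge|S\cap T|-\frac{2D^4}{\eta^2}\cdot\frac Kp=(1-o(1))\,|S\cap T|.$$

Let $Y_S$ be the union of the sets $Y_{S,T}$ over the small $T$ for which $S$ is heavy. The sets $Y_S$ are pairwise disjoint, and $\sum_T|Y_{S,T}|^3\le|Y_S|^3$. Lemma 6 now gives

$$\sum_{T\text{ small}}\ \sum_S|S\cap T|^3\le\Big(\frac13+4\eta+o(1)\Big)K^2n.$$

Combine this with (8), (10) and $g\le1$, and add the large communities. We obtain

$$\mathrm{opt}(G)\le\Big(\frac13+5\eta+o(1)\Big)\frac1D.$$

Choosing $\eta$ small and then $p$ a large constant proves (ii). The graphs produced from negative instances also satisfy (9), which proves (iii). ∎

## Appendix D. Proof of Theorem 4

Represent a weighted graph on a vertex set $Y$ by a symmetric probability distribution $\omega$ on $Y\times Y$, with marginal $\mu$. Let $\Gamma_\rho(\delta)$ be the probability that two $\rho$-correlated standard Gaussians both lie in the upper tail of measure $\delta$.

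By [20, Theorem 3.5], the hypothesis implies that for all $q\in\mathbb N$ and $\alpha,\gamma>0$ it is NP-hard to distinguish two cases. In the first, there are $q$ disjoint sets $U_i$ with $\mu(U_i)=1/q$ and $\omega(U_i\times U_i)\ge(1-\alpha-o(\alpha))/q$. In the second, $\omega(U\times U)\le\Gamma_{1-\alpha/2}(\mu(U))+\gamma$ for all $U$.

For fixed $\rho<1$, the function $\Gamma_\rho$ is increasing and $\Gamma_\rho(\delta)/\delta\to0$ as $\delta\to0$. Choose $\alpha$, then $\delta$, then $\gamma$. It follows that for every $\eta\in(0,1)$ there is a $\delta\in(0,1)$ such that, for every $q$, the following cases are NP-hard to distinguish:

- **Yes:** there are $q$ disjoint sets $U_i$ of measure $1/q$ with $\sum_i\omega(U_i\times U_i)\ge1-\eta$.
- **No:** $\omega(U\times U)\le\eta^2\delta$ whenever $\mu(U)\le\delta$.

Put $\kappa=\eta^3\delta$ and $q=\lceil1/(\eta\kappa)\rceil$. Let $r$ be a large constant integer multiple of $|Y|$. Below, $o(1)$ refers to $r/|Y|\to\infty$. The graph $G$ has three kinds of vertices.

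- For each $u\in Y$ there are two sets $C_u$ and $C'_u$ of $r^2$ vertices each. Every vertex of $\bigcup_uC_u$ is joined to every vertex of $\bigcup_uC'_u$.
- There is a set $Z$ of $2\lceil\kappa r^3/2\rceil$ vertices that induces a perfect matching.
- For each ordered pair $(u,v)$ there are $\lfloor\omega(u,v)r^3\rfloor$ *clients of type $(u,v)$*. Each is joined to all of $C_u\cup C'_v\cup Z$.

There are $(1-o(1))r^3$ clients, and $n=(1+\kappa+o(1))r^3$. Every client $x$ has

$$t(x)=r^4+|Z|/2=(1+o(1))r^4,\qquad d(x)=(\kappa+o(1))r^3.$$

**Yes case.** For each $i$, form a community from the sets $C_u$ and $C'_u$ with $u\in U_i$ and from the clients whose type is in $U_i\times U_i$. Make all other vertices singletons. Each of these communities has at most $(\eta\kappa+o(1))r^3$ vertices. Each of its clients keeps $r^4$ triangles and has $g\ge1/(1+\eta)-o(1)$. Hence

$$\mathrm{opt}(G)\ge\frac{1-\eta}{(1+\eta)(1+\kappa)}-o(1)\ge1-3\eta-o(1).$$

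**No case.** Take any partition. A client in a community with more than $\kappa r^3/\eta$ vertices scores at most $\eta+o(1)$. For every other community $T$, define

$$U_T=\{u:\ |T\cap C_u|\ge\eta r^2\ \text{ or }\ |T\cap C'_u|\ge\eta r^2\}.$$

Each $u$ belongs to at most $2/\eta$ of these sets, so $\sum_T\mu(U_T)\le2/\eta$. A client of $T$ whose type is outside $U_T\times U_T$ keeps at most $\eta r^4+|Z|/2$ triangles, so it also scores at most $\eta+o(1)$. It remains to count the clients whose type is inside $U_T\times U_T$.

At most $2/(\eta\delta)$ of these communities have $\mu(U_T)>\delta$. Together they contain at most $2\kappa r^3/(\eta^2\delta)=2\eta r^3$ vertices.

Group the rest into batches. Start with one batch per community, and merge two batches whenever both have $\sum\mu(U_T)\le\delta/2$. At the end, every batch has total at most $\delta$, and there are at most $4/(\eta\delta)+1\le5/(\eta\delta)$ batches. Apply the No condition to the union of the sets $U_T$ in a batch. It shows that the batch contains at most $\eta^2\delta r^3$ of the clients being counted. All batches together contain at most $5\eta r^3$ of them.

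Finally, there are at most $(\eta+o(1))r^3$ vertices that are not clients. Every vertex scores at most 1, so $\mathrm{opt}(G)\le9\eta+o(1)$. By Theorem 1, $\mathrm{ov}(G)\le27\eta+o(1)$. Taking $\eta<\varepsilon/27$ and $r/|Y|$ large enough completes the proof. ∎
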